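# The Worst-Case Price of Sharing Step Sizes and Thresholds in Dictionary Learning ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary Learning ISTA (DLISTA) unfolds iterative soft thresholding with one dictionary per layer. Massoli, Louizos and Behboodi proved a coherence bound for it, and argued from that bound that step sizes and thresholds should be recomputed for each sensing matrix. We determine what this adaptation is worth when the gain of the sensing matrix ranges over $[1,\kappa]$. The worst case is taken over all dimensions, dictionaries and sensing matrices that obey fixed, nonzero coherence bounds under which their estimate contracts.

Without dictionary mismatch, adapted parameters reach a small error $\varepsilon$ in $O(\log(1/\varepsilon))$ layers. The best positive step sizes and thresholds shared by all matrices need $\Theta(\kappa\log(1/\varepsilon))$ layers, even if long steps and false positives are allowed. With a small mismatch, sharing also raises the error floor by a factor of order $\kappa$.

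The depth barrier needs both soft thresholding and layer-specific dictionaries. Suppose there is no mismatch and the nonzero signal entries are bounded away from zero. Then the asymptotic number of layers per digit of accuracy is $\Theta(\sqrt\kappa)$ if every layer uses the true dictionary. It is $\Theta(\kappa^p)$ with hard thresholding, where $p\in(1/2,1)$ solves an explicit equation. Constants depend on the sparsity, coherence and amplitude parameters, and the constant in the $\Omega(\kappa)$ bound is very small.

## 1 Introduction

In compressed sensing one observes $y=\Phi\Psi_o x_*$, where $\Phi$ is a sensing matrix, $\Psi_o$ is a dictionary and $x_*$ is sparse. When $\Psi_o$ is unknown and $\Phi$ differs from sample to sample, one can estimate $x_*$ with the DLISTA network

$$x_t=\eta_{\theta_t}\big(x_{t-1}+\gamma_t(\Phi\Psi_t)^\top(y-\Phi\Psi_tx_{t-1})\big),\qquad x_0=0. \tag{1}$$

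Here $\eta_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$, and layer $t$ has its own dictionary $\Psi_t$, step size $\gamma_t>0$ and threshold $\theta_t\ge0$. We call the sequence $(\gamma_t,\theta_t)$ a *schedule*.

Massoli et al. (2024) give conditions under which (1) selects no wrong atom and reduces the error. The conditions involve $\Phi$, and the authors point out that one schedule need not satisfy them for every sensing matrix. Their model A-DLISTA therefore computes the schedule from $\Phi$ with an augmentation network.

Sufficient conditions cannot show that this is necessary. A shared schedule might violate them at many layers and still be accurate at the last one. There is good reason to expect this. For a linear iteration with an unknown gain in $[1,\kappa]$, contractive steps need order $\kappa$ iterations, while the long steps of a Chebyshev schedule need only order $\sqrt\kappa$.

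**Our Contribution.** We show that, under the hypotheses of that analysis, long steps save at most a constant factor. We also find which features of the architecture are responsible. The table gives the optimal worst-case number of layers per digit of accuracy as the depth grows. It assumes $\kappa\ge2$, zero mismatch, the coherence conditions of Section 3, and nonzero entries with magnitudes in $[\beta,1]$, where $0<\beta<1$.

| Schedule | Dictionaries | Thresholding | Layers per digit |
|---|---|---|---|
| adapted to the gain | layer-specific | soft | $\Theta(1)$ |
| shared | $\Psi_t=\Psi_o$ | soft | $\Theta(\sqrt\kappa)$ |
| shared | layer-specific | hard | $\Theta(\kappa^p)$, $\tfrac12<p<1$ |
| shared | layer-specific | soft | $\Theta(\kappa)$ |

The upper bound in the first row follows from Massoli et al. Our contributions are the following.

- We prove matching bounds for the last row at every finite depth, together with the error floor caused by mismatch (Theorem 4.1).
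- We show that adapted scalars meet the same barrier when the gains differ inside one matrix and false positives are forbidden (Corollary 4.2).
- We determine the two middle rows (Theorems 4.3 and 4.4). They show that neither shrinkage nor variation between layers prevents acceleration by itself.

Section 2 reviews related work, Section 3 defines the problem, and Section 4 states the results. All proofs are in Appendix A.

## 2 Related Works

Unfolded ISTA is due to Gregor and LeCun (2010). Chen et al. (2018) proved linear convergence by first excluding false positives and then bounding the error on the support. Liu et al. (2019) showed, for a fixed matrix and thresholds that exclude false positives, that linear order cannot be improved. Aberdam et al. (2020, Theorem 2) gave a single schedule for all incoherent models whose Gram diagonal is close to one. Massoli et al. (2024) allowed layer-specific, mismatched dictionaries and unnormalized columns. The upper bounds in Theorem 4.1 use the method of these papers, in the $\ell_\infty$ form of Aberdam et al. We know of no earlier lower bound on the cost of sharing a schedule. The parameters of Behrens et al. (2021) depend on the residual and fall outside our model.

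Acceleration by step sizes goes back to Young (1953). The stable ordering of Chebyshev steps in Lemma A.5 is due to Lebedev and Finogenov (1971), and Agarwal et al. (2021) describe its contractive reversed form. We combine it with continuation in the penalty (Hale et al., 2008; Xiao and Zhang, 2013).

For smooth strongly convex functions with condition number $\kappa$, predetermined steps achieve order $\kappa^{0.786\ldots}$ (Altschuler and Parrilo, 2023), and this exponent is optimal (Liu and Ye, 2026; Jeong and Hong, 2026). Those results concern a fixed objective and leave a polynomial speed-up. Vernimmen and Glineur (2025) found numerically that particular long-step schedules are fragile under inexact gradients. Averaging a logarithmic growth factor against a well-chosen measure, as we do for Theorem 4.4, is a classical device of potential theory. Altschuler and Parrilo (2024) use it for random step sizes.

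## 3 Background

### 3.1 The DLISTA guarantee

A *setup* is a tuple $(\Phi,\Psi_o,\Psi_1,\dots,\Psi_T)$ of any compatible dimensions. Let $N$ be the number of atoms, and put

$$G_t=(\Phi\Psi_t)^\top\Phi\Psi_t,\qquad H_t=(\Phi\Psi_t)^\top\Phi(\Psi_o-\Psi_t).$$

Then (1) reads

$$x_t=\eta_{\theta_t}\big(x_{t-1}+\gamma_t[G_t(x_*-x_{t-1})+H_tx_*]\big). \tag{2}$$

Proposition 4.1 of Massoli et al. uses three quantities at each layer: the coherence $\tilde\mu=\max_{i\ne j}|(G_t)_{ij}|$, the mismatch $\tilde\mu_2=\max_{i,j}|(H_t)_{ij}|$, and $\tilde\delta=\max_i|1-\gamma_t(G_t)_{ii}|$. Let $S$ be the support of $x_*$. The proposition states that if

$$\theta_t\ge\gamma_t\big(\tilde\mu\|x_*-x_{t-1}\|_1+\tilde\mu_2\|x_*\|_1\big) \tag{3}$$

for all $t$, then there is no *false positive*, meaning that every $x_t$ is supported in $S$. Moreover,

$$\|x_t-x_*\|_1\le\big(\tilde\delta+\gamma_t\tilde\mu(|S|-1)\big)\|x_{t-1}-x_*\|_1+\gamma_t\tilde\mu_2|S|\,\|x_*\|_1+|S|\theta_t .$$

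We ask for the best dimension-free guarantee that these three quantities can support.

### 3.2 Varying sensing matrices

Fix an integer $s\ge1$ and numbers $\delta\ge0$, $\mu>0$, $\nu\ge0$. A setup has **gain** $a$ if, for all layers and indices,

$$|(G_t)_{ii}-a|\le\delta a,\qquad |(G_t)_{ij}|\le\mu a\ \ (i\ne j),\qquad |(H_t)_{ij}|\le\nu a .$$

Multiplying $\Phi$ by $\sqrt c$ multiplies its gain by $c$. Define

$$q=\delta+(s-1)\mu,\qquad r=s\mu,\qquad \rho=q+r .$$

Throughout the paper we assume

$$q>0,\qquad \rho<1,\qquad s\nu\le1-q. \tag{4}$$

The condition $\rho<1$ says that the bound above contracts when $\gamma_t=1/a$ and the threshold is the smallest allowed by (3). The condition $q>0$ is automatic for $s\ge2$.

For $\beta\in[0,1]$, let $X_\beta$ be the set of vectors with at most $s$ nonzero entries, all with magnitudes in $[\beta,1]$. The worst-case error of a **shared** schedule is

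$$E_T=\sup\frac{\|x_T-x_*\|_1}{s},$$

where the supremum is over all $x_*\in X_\beta$ and all setups with a gain in $[1,\kappa]$. The schedule may depend on $T,\kappa,s,\delta,\mu,\nu,\beta$, but not on the setup.

The **exponent** of an infinite schedule is $\liminf_{T\to\infty}-\frac1T\log E_T$. The table in Section 1 lists the reciprocals of the optimal exponents.

## 4 Results

### 4.1 Analysis with layer-specific dictionaries

For $0<\alpha<1$ let $L(\alpha)=(2/\alpha)^{2+4/\alpha}$.

**Theorem 4.1.** *Assume (4). Let $\kappa\ge1$, $T\ge1$, $\beta\in[0,1]$ and $\alpha=qr$.*

1. *A schedule that depends on the gain achieves error at most $\rho^T+2s\nu/(1-\rho)$, with no false positive.*
2. *One shared schedule has no false positive and satisfies, for all $T$,*
$$E_T\le2\exp\Big(-\frac{(1-\rho)T}{3\kappa}\Big)+\frac{2\kappa s\nu}{1-\rho}.$$
3. *Every shared schedule satisfies*
$$E_T\ge q\,\max\Big\{\alpha^{1+L(\alpha)T/\kappa},\ \min(1,\kappa s\nu)\Big\}.$$

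Let $\nu=0$. A schedule that works for all the sensing matrices then exists, and the optimal depth for an error $\varepsilon\le(q\alpha)^2$ is $\Theta(\kappa\log(1/\varepsilon))$. For $0<\kappa s\nu\le1$, the optimal shared error floor is $\Theta(\kappa s\nu)$, compared with $O(s\nu)$ under adaptation. The constants depend only on $q$ and $r$.

Part 3 allows arbitrarily long steps, false positives and arbitrarily bad intermediate iterates. The mechanism is as follows. A long step needs a large threshold, and that threshold displaces the iterates of every sensing matrix. Matrices of high gain turn the displacement into large correlations outside the support, so the next thresholds must be large too. These thresholds also shrink the iterates of the low-gain matrices. Summed over many scales of gain, they undo the progress of the long step.

The same argument limits augmentation itself.

**Corollary 4.2.** *Assume (4) and let $\alpha'=qr/2$. For all $\kappa\ge1$ and $T$ there is a single setup with the following properties. It has zero mismatch. Each $\Phi\Psi_t$ has squared column norms in $[1-\delta,(1+\delta)\kappa]$, and coherence at most $\mu/(1-\delta)$ after its columns are normalized. Every schedule with no false positive on $X_\beta$, even one designed for this setup, has error at least $q(\alpha')^{1+L(\alpha')T/\kappa}$ on some $x_*\in X_\beta$.*

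### 4.2 Analysis with the ground-truth dictionary

If all layers use $\Psi_o$, then layers with the same ratio $\theta_t/\gamma_t$ have a common fixed point. At that point the gradient step cancels the shrinkage, and acceleration becomes possible.

**Theorem 4.3.** *Assume (4), $0<\beta<1$ and $\kappa\ge2$. Restrict the supremum in $E_T$ to setups with $\Psi_t=\Psi_o$ for all $t$.*

1. *One shared schedule has no false positive and satisfies $E_T\le Ce^{-cT/\sqrt\kappa}$ for all $T$, where $c,C>0$ depend only on $s,q,r,\beta$.*
2. *Every infinite shared schedule has exponent at most $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.*

### 4.3 Analysis without shrinkage

Now allow layer-specific dictionaries again, but use hard thresholding (Blumensath and Davies, 2009). It keeps the entries of magnitude above $\theta$ and sets the others to zero. Define

$$h(u)=\log\big(|1-u|+qu\big),\qquad I(p)=\int_0^\infty h(u)\,u^{-1-p}\,du\quad(0<p<1).$$

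**Theorem 4.4.** *Assume (4), $\nu=0$, $\beta>0$ and $\kappa\ge1$.*

1. *The function $I$ has a unique zero $p=p(q)$. It lies in $(1/2,1)$ and tends to $1/2$ as $q\to0$.*
2. *With hard thresholding, some shared schedule has no false positive and has exponent at least $c\kappa^{-p}$, where $c>0$ depends only on $q$.*
3. *With hard or soft thresholding, every infinite shared schedule has exponent at most $(2+\log(3/q))\,\kappa^{-p}$.*

The constant $L(\alpha)$ in Theorem 4.1 is enormous, so the linear growth in $\kappa$ is visible in that bound only for very large $\kappa$. For moderate $\kappa$, part 3 here is the stronger restriction on the soft-thresholding exponent.

## 5 Conclusion

Under the coherence hypotheses used to motivate A-DLISTA, adapting the schedule to the gain is worth a factor of order $\kappa$, both in depth and in the error floor for small mismatch. No sharper analysis based only on these hypotheses can remove either factor. Using the true dictionary, or removing the shrinkage, lowers the depth factor to $\sqrt\kappa$ or $\kappa^{p(q)}$ for signals whose nonzero entries are bounded away from zero.

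These are worst-case results. The hard setups have dimensions that grow with $T$. We do not rule out better performance from dictionaries trained for a particular distribution of sensing matrices. In particular, the results do not explain gains observed for i.i.d. Gaussian matrices of a fixed variance, whose gain is nearly constant. We have not optimized $L(\alpha)$, and we do not determine the two middle rows of the table when $\beta=0$.

## Impact Statement

This work is theoretical and reports no experiments. It indicates when an unfolded solver needs normalization or adaptation across measurement setups.

## References

- A. Aberdam, A. Golts, M. Elad (2020). Ada-LISTA: Learned solvers adaptive to varying models. arXiv:2001.08456.
- N. Agarwal, S. Goel, C. Zhang (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.
- J. Altschuler, P. Parrilo (2023). Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. Preprint.
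- J. Altschuler, P. Parrilo (2024). Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. Preprint.
- F. Behrens, J. Sauder, P. Jung (2021). Neurally augmented ALISTA. ICLR.
- T. Blumensath, M. Davies (2009). Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal.
- X. Chen, J. Liu, Z. Wang, W. Yin (2018). Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS.
- K. Gregor, Y. LeCun (2010). Learning fast approximations of sparse coding. ICML.
- E. Hale, W. Yin, Y. Zhang (2008). Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence. SIAM J. Optim.
- Y. Jeong, Y. Hong (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- V. Lebedev, S. Finogenov (1971). The order of choice of the iteration parameters in the cyclic Chebyshev iteration method. Zh. Vychisl. Mat. Mat. Fiz.
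- J. Liu, X. Chen, Z. Wang, W. Yin (2019). ALISTA: Analytic weights are as good as learned weights in LISTA. ICLR.
- K. Liu, Y. Ye (2026). Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.
- F. V. Massoli, C. Louizos, A. Behboodi (2024). Variational Learning ISTA. arXiv:2407.06646.
- P. Vernimmen, F. Glineur (2025). Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.
- L. Xiao, T. Zhang (2013). A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim.
- D. Young (1953). On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys.

## A Theoretical Analysis

### A.1 Proof of Theorem 4.1, parts 1 and 2

Write the argument of $\eta_{\theta_t}$ in (2) as $x_*-d$. If $x_{t-1}$ is supported in $S$ and $\|x_*-x_{t-1}\|_\infty\le R$, the definition of gain gives

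$$|d_i|\le(|1-\gamma_ta|+q\gamma_ta)R+\gamma_tas\nu\quad(i\in S),\qquad |d_i|\le\gamma_ta(rR+s\nu)\quad(i\notin S). \tag{5}$$

Thresholding moves each entry by at most $\theta_t$. Without false positives, $\|x_t-x_*\|_1/s\le\|x_t-x_*\|_\infty$.

*Part 1.* Take $\gamma_t=1/a$ and $\theta_t=rR_{t-1}+s\nu$, where $R_0=1$ and $R_t=\rho R_{t-1}+2s\nu$. By (5) and induction, there is no false positive and $\|x_t-x_*\|_\infty\le R_t$.

*Part 2.* Put $\chi=(1-\rho)/\kappa$ and $F=2\kappa s\nu/(1-\rho)$. Define

$$g_0=\kappa,\qquad \frac1{g_t}=\frac1{g_{t-1}}+\chi\max\Big(1,\frac1{g_{t-1}}\Big),\qquad \gamma_t=\frac1\kappa,\qquad \theta_t=\frac{r(g_{t-1}+F)}{\kappa}+s\nu .$$

We show by induction that there is no false positive and that

$$\|x_t-x_*\|_\infty\le\min\{1,(g_t+F)/a\}.$$

The second bound in (5) excludes false positives. For $i\in S$, the first bound and (4) give $|d_i|\le1$. The new error in coordinate $i$ lies between $d_i$ and $x_{*,i}$, so its magnitude is at most $1$. This completes the induction step if $a<g_t$.

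If $a\ge g_t$, then $g_{t-1}-g_t=\chi g_{t-1}\max(g_t,g_t/g_{t-1})\le\chi a g_{t-1}$. Hence (5) gives

$$a\|x_t-x_*\|_\infty\le(1-\chi a)(g_{t-1}+F)+2as\nu=(1-\chi a)g_{t-1}+F\le g_t+F .$$

Finally, $1+1/g_t\ge(1+\chi/2)(1+1/g_{t-1})$. Therefore $\min(1,g_T)\le2/(1+1/g_T)\le2e^{-\chi T/3}$. ∎

### A.2 Proof of Theorem 4.1, part 3

We first construct the hard setups. We then show that (3) is necessary on them, bound their error from below by a scalar recursion, and analyze that recursion.

**Lemma A.1.** *Suppose the columns of $[\Psi_o,\Psi_1,\dots,\Psi_T]$ are linearly independent. Then any positive definite $G_1,\dots,G_T$ and any $H_1,\dots,H_T$ are realized by some $\Phi$.*

*Proof.* By independence, we may prescribe $\Phi\Psi_o$ and all $\Phi\Psi_t$ freely. Use $T$ blocks of $N$ rows. Let $\Phi\Psi_t$ equal $G_t^{1/2}$ in block $t$ and zero elsewhere. Let block $t$ of $\Phi\Psi_o$ equal $G_t^{-1/2}(G_t+H_t)$. ∎

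So for given $N$ and $T$, all the setups below can use the same dictionaries and differ only in $\Phi$.

Let $x_*$ equal $1$ on its first $s$ coordinates and $0$ elsewhere. For $\omega\in\{-1,0,1\}$ put

$$G(a,\omega)=a\big[I_s+\omega\big((\delta-\mu)I_s+\mu\mathbf 1\mathbf 1^\top\big)\big]\oplus aI_{N-s}.$$

This matrix is positive definite and meets the conditions for gain $a$. It has $x_*$ as an eigenvector with eigenvalue $a(1+\omega q)$.

Take $G_t=G(a,\omega_t)$ and $H_t=0$. Then $x_t=(1-e_t)x_*$ for scalars $e_t$, with $e_0=1$. Writing $d_t=(1-\gamma_ta(1+\omega_tq))e_{t-1}$, we have

$$e_t=d_t+\theta_t\ \text{ if }d_t+\theta_t\le1,\qquad e_t\ge1\ \text{ otherwise.} \tag{6}$$

Let $\mathcal R_t(a)$ be the finite set of values of $e_t$ over all words $(\omega_1,\dots,\omega_t)$. Then $E_T\ge|e|$ for every $a\in[1,\kappa]$ and $e\in\mathcal R_T(a)$.

#### A.2.1 Proof, step 1: the no false positive condition is necessary

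**Lemma A.2.** *If $E_T<\infty$, then for all $t\le T$, $a\in[1,\kappa]$ and $e\in\mathcal R_{t-1}(a)$,*

$$\theta_t\ge\gamma_ta(r|e|+s\nu).$$

*Proof.* Suppose the inequality fails. Before layer $t$, follow a word that produces $e$. For $j\ge t$ use the $N\times N$ matrix $G_j=a[(1-\mu)I+\mu\mathbf 1\mathbf 1^\top]$. Let $H_t=\pm\nu a\mathbf 1\mathbf 1^\top$, with the sign of $e$ (either sign if $e=0$), and let every other $H_j$ vanish.

By symmetry, $x_j$ takes one value $z_j$ on $S$ and one value $\xi_j$ off $S$. At layer $t$ the entries off $S$ have magnitude $\gamma_ta(r|e|+s\nu)>\theta_t$ before thresholding. So $\xi_t\ne0$, and neither $\xi_t$ nor $z_t$ depends on $N$.

For $j>t$, equation (2) shows that both $z_j$ and $\xi_j$ equal

$$-\gamma_ja\mu(N-s)\xi_{j-1}+O(1+|z_{j-1}|+|\xi_{j-1}|),$$

with a constant independent of $N$. By induction, $|\xi_j|=\Theta(N^{j-t})$ and $|z_j|=O(N^{j-t})$ as $N\to\infty$. Hence $\|x_T-x_*\|_1\ge(N-s)|\xi_T|\to\infty$, a contradiction. ∎

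#### A.2.2 Proof, step 2: bounding the recovery error from below

Define

$$v_0(a)=1,\qquad v_t(a)=\min\{1,\ (1-\gamma_ta)_+v_{t-1}(a)+\theta_t\}. \tag{7}$$

By induction, $v_t(a)$ is nonincreasing in $a$. On a single trajectory, a schedule can cancel the shrinkage by overshooting. The next lemma shows that it cannot do so on all trajectories at once.

**Lemma A.3.** *For every schedule and all $t$ and $a$, we have $\max_{e\in\mathcal R_t(a)}|e|\ge q\,v_t(a)$.*

*Proof.* Fix $a$, and let

$$V_t=\max\mathcal R_t(a)+\frac{1-q}{2q}\operatorname{diam}\mathcal R_t(a).$$

Since $V_t\le q^{-1}\max_{e\in\mathcal R_t(a)}|e|$, it suffices to prove $V_t\ge v_t(a)$. This holds at $t=0$.

If the second case of (6) occurs at layer $t$ for some word, then $V_t\ge1\ge v_t(a)$. Otherwise

$$\mathcal R_t(a)=\{(1-\gamma_ta(1+\omega q))e+\theta_t:\ e\in\mathcal R_{t-1}(a),\ \omega\in\{-1,0,1\}\}.$$

If $\gamma_ta\le1$, the points with $\omega=0$ give $V_t\ge(1-\gamma_ta)V_{t-1}+\theta_t$.

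If $\gamma_ta>1$, fix any $e\in\mathcal R_{t-1}(a)$. The two points with $\omega=\pm1$ are at distance $2q\gamma_ta|e|$. The larger is at least $\theta_t-(1-q)\gamma_ta|e|$. Hence $V_t\ge\theta_t$.

In both cases $V_t\ge v_t(a)$ by induction. ∎

#### A.2.3 Proof, step 3: long steps are undone

**Lemma A.4.** *Let $0<\alpha<1$, and suppose that*

$$\theta_t\ge\alpha\gamma_t\,a\,v_{t-1}(a)\qquad\text{for all }t\le T,\ a\in[1,\kappa]. \tag{8}$$

*Then $v_T(1)\ge\alpha^{1+L(\alpha)T/\kappa}$.*

*Proof.* Write $w_t=v_t(1)$, $K=(2/\alpha)^{4/\alpha}$ and $L=L(\alpha)=4K/\alpha^2$. Let $\tau\le T$ be the last index with $w_\tau=1$. We may assume $\tau<T$, and we consider only layers $t>\tau$. For these, $v_t(a)\le w_t<1$, so the cap in (7) is inactive for every $a\ge1$.

By (8) at $a=1$ and the weighted AM–GM inequality,

$$w_t\ge\big((1-\gamma_t)_++\alpha\gamma_t\big)w_{t-1}\ge\alpha^{\min(\gamma_t,1)}w_{t-1}. \tag{9}$$

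Call layer $t$ *useful* if $\theta_t<2\gamma_tw_{t-1}$. Every other layer satisfies

$$w_t\ge w_{t-1}+\theta_t/2. \tag{10}$$

**Claim.** If $t<t'$ are consecutive useful layers and $\gamma_t>L/\kappa$, then $w_{t'-1}\ge w_{t-1}$.

Put $w=w_{t-1}>0$, and suppose that $w_{t'-1}<w$. For $t\le j<t'$ define

$$\Theta_j=\theta_t+\dots+\theta_j,\qquad \sigma_j=\frac1{2\kappa}+\sum_{t<i\le j}\gamma_i .$$

By (7) and (10), $w_{t'-1}\ge w-\min(\gamma_t,1)w+\Theta_{t'-1}/2$. Together with (8), this gives

$$\alpha\gamma_tw\le\theta_t\le\Theta_{t'-1}<2\min(\gamma_t,1)\,w\le2\theta_t/\alpha. \tag{11}$$

In particular $\gamma_t<2/\alpha$, so $\kappa>L/\gamma_t>K$. Thus $\sigma_*:=K/(2\kappa)$ is less than $1/2$.

Suppose $\sigma_j\le1/2$, and take $a=1/(2\sigma_j)\in[1,\kappa]$. Unrolling (7) back to layer $t$ gives

$$v_j(a)\ge\Theta_j\prod_{t<i\le j}(1-\gamma_ia)\ge(1-a\sigma_j)\Theta_j=\Theta_j/2 .$$

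So (8) implies

$$\theta_{j+1}\ge\frac{\alpha\gamma_{j+1}}{4\sigma_j}\,\Theta_j. \tag{12}$$

If also $j+1<t'$, Bernoulli's inequality yields

$$\frac{\Theta_{j+1}}{\Theta_j}\ge1+\frac\alpha4\cdot\frac{\gamma_{j+1}}{\sigma_j}\ge\Big(\frac{\sigma_{j+1}}{\sigma_j}\Big)^{\alpha/4}.$$

Suppose some $j<t'$ had $\sigma_j\ge\sigma_*$, and take the first one. Multiplying these inequalities would give $\Theta_j\ge K^{\alpha/4}\theta_t=2\theta_t/\alpha$, contrary to (11). Hence $\sigma_{t'-1}<\sigma_*$.

Now (12) at $j=t'-1$ gives

$$\frac{\theta_{t'}}{\gamma_{t'}}\ge\frac{\alpha\theta_t}{4\sigma_*}\ge\frac{\alpha^2\kappa\gamma_t}{2K}\,w>2w>2w_{t'-1}.$$

So $t'$ is not useful. This contradiction proves the claim.

It remains to follow $w$ from just before one useful layer to just before the next. If the earlier of the two has step size above $L/\kappa$, then $w$ does not decrease, by the claim. Otherwise $w$ is multiplied by at least $\alpha^{L/\kappa}$, by (9) and (10). The last useful layer multiplies $w$ by at least $\alpha$. The layers before the first useful layer and after the last do not decrease it. Since $w_\tau=1$, the lemma follows. ∎

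*Completion of the proof.* We may assume $E_T<\infty$. Lemmas A.2 and A.3 give (8) with $\alpha=qr$, and Lemma A.3 gives $E_T\ge q\,v_T(1)$. Lemma A.4 then gives the first term of the maximum.

Lemma A.2 at $a=\kappa$ also gives $\theta_t\ge\gamma_t\kappa s\nu$. Since $(1-\gamma_t)_++\gamma_t\ge1$, induction in (7) shows that $v_t(1)\ge\min(1,\kappa s\nu)$. This is the second term. ∎

### A.3 Proof of Corollary 4.2

Set $\nu=0$ and $N=s+1$. Take the direct sum of finitely many setups from Section A.2. Include every gain $a\in[1,\kappa]$ that is a power of two, and every word in $\{-1,0,1\}^T$. For each, also include the $T$ modified setups of Lemma A.2, one for each layer $t$. The sum has the stated column norms and coherence.

A signal supported in one summand leaves the others at zero. The absence of false positives therefore gives the inequality of Lemma A.2 for the chosen gains. For a general $a\in[1,\kappa]$, choose a power of two $a'\in(a/2,a]$. Then $a'v_{t-1}(a')\ge a\,v_{t-1}(a)/2$, so (8) holds with $\alpha'=qr/2$. Lemmas A.3 and A.4 finish the proof. ∎

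### A.4 Proof of Theorem 4.3

For step sizes $\gamma_1,\gamma_2,\dots$, write $P_j(b)=\prod_{i\le j}(1-\gamma_ib)$. The next lemma is a version of the Lebedev–Finogenov construction, proved here for completeness.

**Lemma A.5.** *Let $0<A\le B$. There is a block of $n\le2\sqrt{B/A}$ step sizes in $[1/B,1/A]$ such that, for all $b\in[0,B]$,*

$$|P_j(b)|\le1\quad(j\le n),\qquad |P_n(b)|\le e^{-\min(b,A)/(2A)}.$$

*Proof.* Suppose $B/A-1\le4^k$. We construct $2^k$ steps with $|P_j|\le1$ on $[0,B]$ and with final product at most $1/2$ in absolute value on $[A,B]$. For $k=0$, take the single step $1/B$.

For $k\ge1$, let $f(b)=b(A+B-b)$, $A'=AB$ and $B'=(A+B)^2/4$. Then $f$ maps $[0,B]$ into $[0,B']$ and $[A,B]$ onto $[A',B']$. Also $B'/A'-1\le(B/A-1)/4$, so induction provides a block for $[A',B']$. For each step $\gamma'$ of that block, factor

$$1-\gamma'f(b)=(1-b/b_+)(1-b/b_-),\qquad A\le b_-\le\tfrac{A+B}2\le b_+\le B .$$

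Replace $\gamma'$ by $1/b_+$ followed by $1/b_-$. Even prefixes are old prefixes evaluated at $f(b)$. Odd prefixes have one more factor, and $|1-b/b_+|\le1$ on $[0,B]$. This completes the construction. The least admissible $k$ has $2^k\le2\sqrt{B/A}$.

On $[A,B]$ the final bound holds because $1/2\le e^{-1/2}$. On $[0,A]$ all factors lie in $[0,1]$. Since $1-A\sum_i\gamma_i\le P_n(A)\le1/2$, we get $P_n(b)\le e^{-b\sum_i\gamma_i}\le e^{-b/(2A)}$. ∎

#### A.4.1 Proof, step 1: no false positive condition

Let $G$ be the common Gram matrix restricted to $S$. Then $\|G/a-I\|_{\infty\to\infty}\le q$, so its eigenvalues lie in $[a(1-q),a(1+q)]$. On $\mathbb R^S$ put $\|u\|=\|u\|_2/\sqrt s$, so that

$$\|u\|_1/s\le\|u\|\le\|u\|_\infty\le\sqrt s\,\|u\|.$$

Let $z(\lambda)$ minimize $\frac12(x-x_*)^\top G(x-x_*)+\lambda\|x\|_1$ over $\mathbb R^S$. It satisfies $G(x_*-z(\lambda))=\lambda\xi$ for a subgradient $\xi$ of the $\ell_1$ norm. Hence it is fixed by every layer on $\mathbb R^S$ with $\theta_t=\gamma_t\lambda$. Moreover,

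$$a\|x_*-z(\lambda)\|_\infty\le\frac{\lambda}{1-q},\qquad a\|z(\lambda')-z(\lambda)\|\le\frac{|\lambda-\lambda'|}{1-q}. \tag{13}$$

The first bound follows from diagonal dominance. For the second, put $\Delta=z(\lambda')-z(\lambda)$. Monotonicity of the subgradient gives $\Delta^\top G\Delta\le|\lambda-\lambda'|\,\|\Delta\|_1$.

Let $\zeta=\min\{1,\frac1r-\frac1{1-q}\}$, which is positive by (4). Suppose $x$ is supported in $S$ and

$$a\|x-z(\lambda)\|\le\zeta\lambda. \tag{14}$$

Then every correlation off $S$ is at most $ra\|x_*-x\|\le\lambda$. So a layer with $\theta_t=\gamma_t\lambda$ creates no false positive.

#### A.4.2 Proof, step 2: controlling the recovery error

Set

$$D=\frac2\beta\Big(\sqrt s+\frac1{1-q}\Big),\qquad \lambda_k=2\kappa\Big(1-\frac{\zeta(1-q)}4\Big)^k,\qquad \ell_k=\max(1,\lambda_k).$$

Stage $k\ge1$ uses $\theta_t=\gamma_t\lambda_k$. It repeats $n_0=\lceil3D/(1-q)\rceil$ times the block of Lemma A.5 for $B=2\kappa$ and $A=\min(B,D\ell_k)$.

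Write $\lambda=\lambda_k$, $z=z(\lambda)$ and $u=x-z$. Suppose (14) holds at the start of the stage. We show that $\|u\|$ never exceeds its starting value and is at least halved by the end. There are three cases.

*Case 1: $a\le\lambda/2$.* All correlations at $x=0$ are at most $2a\le\lambda$. So $z=0$, and the iterate has been zero since the first layer.

*Case 2: $\lambda/2<a\le A/2$.* Every step satisfies $\gamma_t\|G\|_{2\to2}\le1$. Soft thresholding is nonexpansive, so each layer multiplies $\|u\|$ by at most $1-\gamma_ta(1-q)$. A block multiplies it by at most $P_n(a(1-q))$.

*Case 3: $a>\max(\lambda,A)/2$.* Since $a\le\kappa$, we have $A=D\ell_k\ge D\lambda$. By (13), every $u'$ with $a\|u'\|\le\lambda$ satisfies $\|z+u'-x_*\|_\infty<\beta$. So $z+u'$ has the sign pattern $\sigma$ of $x_*$. In particular, $G(x_*-z)=\lambda\sigma$.

If a block starts at $z+u_0$, we claim that its $j$-th iterate is $z+P_j(G)u_0$. By induction, the vector before thresholding is $z+P_j(G)u_0+\gamma_j\lambda\sigma$. Since $\|P_j(G)u_0\|\le\|u_0\|$, the vector $z+P_j(G)u_0$ has sign pattern $\sigma$. Thresholding therefore removes exactly $\gamma_j\lambda\sigma$.

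In Cases 2 and 3, $a\ge\ell_k/2\ge A/(2D)$. By Lemma A.5, each block multiplies $\|u\|$ by at most $e^{-(1-q)/(4D)}$. So the stage multiplies it by at most $e^{-3/4}<1/2$.

By (13), the next stage starts with

$$a\|x-z(\lambda_{k+1})\|\le\zeta\lambda_k/2+\zeta\lambda_k/4\le\zeta\lambda_{k+1}.$$

The same estimate starts stage 1, because $x_0=0=z(\lambda_0)$. Thus (14) always holds, and there is no false positive.

By (13), (14) and Case 1, the error during stage $k$ is $O(\min(1,\lambda_k))$. The stage has at most $2n_0\sqrt{2\kappa/\ell_k}$ layers. So the stages with $\lambda_k\ge1$ take $O(\sqrt\kappa)$ layers in total, by a geometric sum. Each later stage takes $O(\sqrt\kappa)$ layers and reduces $\lambda_k$ by a constant factor. This proves part 1.

#### A.4.3 Proof, step 3: the lower bound

Take $G=aI_s$ and $x_*=z\mathbf 1$ with $z\in[\beta,1]$. Let $e_t(a,z)$ be the common value of the entries of $x_*-x_t$.

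If the exponent is positive, there is $\tau$ with $E_t<\beta$ for all $t\ge\tau$. These iterates are positive, so $e_t=(1-\gamma_ta)e_{t-1}+\theta_t$ for $t>\tau$.

The map $z\mapsto e_\tau(a,z)$ is continuous and piecewise affine, with at most $3^\tau$ pieces. On each piece its slope is $\prod_{j<t\le\tau}(1-\gamma_ta)$, where $j\in[0,\tau]$ is the last index at which the iterate vanishes on that piece. The slope therefore has magnitude at least $|P_\tau(a)|/\prod_{t\le\tau}(1+\gamma_t\kappa)$.

Compare the two endpoints of a longest piece. This gives $c>0$, independent of $a$ and $T$, such that for all $T\ge\tau$,

$$E_T\ge c\max_{a\in[1,\kappa]}|P_T(a)|\ge c\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T .$$

The last inequality is the classical Chebyshev bound for polynomials of degree at most $T$ that equal $1$ at zero. ∎

### A.5 Proof of Theorem 4.4

#### A.5.1 Proof, step 1: the exponent $p$

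The function $h$ is continuous and at least $\log q$. It is negative on $(0,u_0)$ and positive on $(u_0,\infty)$, where $u_0=2/(1+q)$. Hence $u_0^pI(p)$ is continuous and strictly decreasing. Since $h(u)\sim-(1-q)u$ near zero, $I(p)\to-\infty$ as $p\to1$.

As $q\downarrow0$, $I(p)$ decreases strictly to the classical integral

$$\int_0^\infty\log|1-u|\,u^{-1-p}\,du=\frac\pi p\cot\pi p .$$

This limit is zero at $p=1/2$ and negative for $p>1/2$. Part 1 follows.

From now on $p$ is the zero of $I$. For $x>0$ define

$$\Lambda(x)=\int_1^\infty h(xu)u^{-1-p}du=-\int_0^1h(xu)u^{-1-p}du .$$

The two expressions agree because $I(p)=0$. The first is positive for $x\ge u_0$, and the second is positive for $x\le u_0$. Since $\Lambda$ is continuous and tends to infinity, $c_0:=\inf_{x\ge1}\Lambda(x)>0$.

For $u\ge1$ we have $e^{h(xu)}\le3u\max(1,x)$ and $e^{h(x)}\ge q\max(1,x)$. Integrating $h(xu)\le h(x)+\log(3u/q)$ gives

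$$p\Lambda(x)\le h(x)+C_0,\qquad C_0=2+\log(3/q). \tag{15}$$

#### A.5.2 Proof, step 2: a fast schedule

Let $\mathfrak m$ be the measure with density $\gamma^{-1-p}$ on $[1/\kappa,1]$ and an atom of mass $\kappa^p/(1-p)$ at $1/\kappa$. Its total mass is at most $\kappa^p/(p(1-p))$.

The function $h$ is concave on $[0,1]$ and $h(0)=0$. So $h(\gamma a)\ge\gamma\kappa\,h(a/\kappa)$ whenever $\gamma\le1/\kappa$ and $a\le\kappa$. The mass of the atom equals $\int_0^{1/\kappa}\gamma\kappa\,\gamma^{-1-p}d\gamma$. Therefore, for all $a\in[1,\kappa]$,

$$\int h(\gamma a)\,d\mathfrak m(\gamma)\le\int_0^1h(\gamma a)\gamma^{-1-p}d\gamma=-\Lambda(a)\le-c_0 .$$

Normalize $\mathfrak m$ and approximate it by an empirical measure. By uniform continuity, this gives a finite list $\bar\gamma_1,\dots,\bar\gamma_n$ with

$$\frac1n\sum_{i=1}^nh(\bar\gamma_ia)\le-\tfrac12c_0\,p(1-p)\,\kappa^{-p}\qquad\text{for all }a\in[1,\kappa]. \tag{16}$$

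The schedule begins with a warm-up phase, in which $\gamma_t=1/\kappa$ and $\theta_t=r(1-\chi)^{t-1}$, where $\chi=(1-\rho)/\kappa$. Hard thresholding also moves each entry by at most $\theta_t$. By (5) and induction, there is no false positive and $a\|x_t-x_*\|_\infty\le\kappa(1-\chi)^t$. So finitely many layers make the error as small as we wish, uniformly over all setups.

Afterwards, repeat the list with threshold $\beta/2$. If the error is small enough, (5) keeps every $|d_i|$ below $\beta/2$ during one pass. Each layer then keeps exactly the entries in $S$, and multiplies the $\ell_\infty$ error by at most $e^{h(\gamma_ta)}$. By (16), the pass reduces the error, so the argument repeats. This proves part 2.

#### A.5.3 Proof, step 3: no faster schedule

Let $\mathfrak w$ be the probability measure with density $pa^{-1-p}$ on $[1,\kappa]$ and an atom of mass $\kappa^{-p}$ at $\kappa$. By (15) and $\Lambda>0$, every $\gamma>0$ satisfies

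$$\int h(\gamma a)\,d\mathfrak w(a)=p\Lambda(\gamma)-\kappa^{-p}\big(p\Lambda(\gamma\kappa)-h(\gamma\kappa)\big)\ge-C_0\kappa^{-p}. \tag{17}$$

We may assume the exponent is positive, so there is $\tau\ge1$ with $E_t<1$ for all $t\ge\tau$. We use the setups $G(a,\omega_t)$ of Section A.2. We show that for some $c>0$, independent of $a$ and $T$,

$$E_T\ge c\prod_{\tau+1<t\le T}e^{h(\gamma_ta)}\qquad\text{for all }a\in[1,\kappa],\ T>\tau. \tag{18}$$

*Hard thresholding.* Choose $\omega_t=\pm1$ so that $|1-\gamma_ta(1+\omega_tq)|=e^{h(\gamma_ta)}$. Each layer either resets the error to $1$, or multiplies its magnitude by $e^{h(\gamma_ta)}\ge q$. No reset occurs from layer $\tau$ on. So (18) holds with $c=q^{\tau+1}$.

*Soft thresholding.* After layer $\tau$, only the first case of (6) occurs. The same choice of $\omega_t$ shows that $\operatorname{diam}\mathcal R_t(a)\ge e^{h(\gamma_ta)}\operatorname{diam}\mathcal R_{t-1}(a)$. Comparing $\omega_{\tau+1}=1$ with $\omega_{\tau+1}=-1$ and using Lemma A.3 gives

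$$\operatorname{diam}\mathcal R_{\tau+1}(a)\ge2q^2\gamma_{\tau+1}v_\tau(a)\ge2q^2\gamma_{\tau+1}\min(1,\theta_\tau).$$

Since $E_\tau<\infty$, condition (8) holds up to layer $\tau$ with $\alpha=qr$. Together with Lemma A.4, it gives $\theta_\tau>0$. As $E_T\ge\frac12\operatorname{diam}\mathcal R_T(a)$, (18) follows.

Finally, take logarithms in (18) and average over $\mathfrak w$. By (17), $\log E_T\ge\log c-C_0\kappa^{-p}T$, which proves part 3. ∎
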